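# First-Order Algorithm with $\mathcal O(\ln^s(1/\epsilon))$ Convergence under Sharpness along a Flag, with an Application to Nonlinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a nested version of Polyak's subgradient method for the convex problem

$$\min\{f(x):x\in\mathbb R^n\}$$

with known optimal value, as when $f$ is the duality gap of a game. Restart schemes converge at a logarithmic rate when $f$ has a sharp minimum. We require only that $f$ be sharp, with a condition measure $\kappa$, along an unknown flag of $s$ nested sets, all but the last of them affine. Our algorithm finds an $\epsilon$-solution in $\big(\mathcal O(s^3\kappa^2\ln(1/\epsilon))\big)^s$ first-order iterations, independently of $n$, and stores $\mathcal O(s)$ vectors. For deterministic algorithms, small $\epsilon$, large $n$ and $\kappa\ge75$, we show that this is optimal up to a factor depending only on $s$.

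The condition holds whenever $f$ has a unique minimizer and vanishes to a definite order, the same on both sides, along each line through it. This includes every real-analytic convex function with a unique minimizer, however degenerate. We also obtain polylogarithmic convergence for convex-concave games over polytopes that have an analytic payoff and a unique, strictly complementary equilibrium. That algorithm uses only payoff values, gradients and projections.

## 1 Introduction

First-order methods can handle very large zero-sum games because they store only a few strategy vectors. Their weakness is high accuracy. Gilpin, Peña and Sandholm [7] removed this weakness for matrix and sequential games. They placed an outer loop around Nesterov's smoothing method [13] and reduced its iteration count from $\mathcal O(1/\epsilon)$ to $\mathcal O(\ln(1/\epsilon))$ times a condition measure. They closed by asking whether such an exponential gain is available in other settings.

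Their proof rests on the *sharp minimum* of a polyhedral duality gap, which is usually lost once the payoff is nonlinear. The standard substitute is a growth condition $f(x)\ge c\cdot\mathsf{dist}(x,\mathsf{Opt})^p$. Under that condition the optimal complexity is again a power of $1/\epsilon$, unless $p$ matches the smoothness of $f$ [8, 11, 15, 16]. The difficulty is already visible in $|x_1|+x_2^2+x_3^6$. The steepest direction dictates the step size, while the flattest one dictates the distance to be covered.

In this paper we show that the exponential gain survives far beyond sharp minima. What determines the rate is the *number* $s$ of different scales of growth. The directions belonging to each scale are unknown to the algorithm, and they may interact. Our results are as follows.

- We define a condition measure $\kappa$ relative to a flag of length $s$. For $s=1$ it is bounded by the Lipschitz constant divided by the sharpness constant. When the optimal value is known, $s$ nested loops around Polyak's step find an $\epsilon$-solution in $\big(\mathcal O(s^3\kappa^2\ln(1/\epsilon))\big)^s$ iterations (Theorem 2).
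- In high dimension, for $\kappa\ge75$ and small $\epsilon$, every deterministic algorithm needs $\big(\Omega(\kappa^2\ln(1/\epsilon)/s)\big)^s$ iterations, whatever its memory (Theorem 8). The powers of both $\kappa$ and $\ln(1/\epsilon)$ are therefore exact.
- For a unique minimizer, the condition can be checked one line at a time, and $s$ is the number of distinct orders of vanishing (Theorem 4). For example, a convex polynomial of degree $2k$ with a unique minimizer and known optimal value is minimized in $\mathcal O(\ln^k(1/\epsilon))$ iterations.
- The scheme extends to convex-concave games over polytopes with an analytic payoff and a unique, strictly complementary equilibrium (Theorems 9 and 11). No second-order condition and no best-response oracle is needed.

The dimension affects our bounds only through the parameters of the instance. The algorithm is given an upper bound on $s$. For games it also needs upper bounds on the other parameters.

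## 2 First-Order Methods

Let $f:\mathbb R^n\to\mathbb R$ be convex with minimum value $0$, attained on the set $\mathsf{Opt}$. A *first-order iteration* evaluates $f$ and one subgradient at one point. An *$\epsilon$-solution* is a point with $f(x)\le\epsilon$. All norms are Euclidean.

Cutting-plane methods need $\mathcal O(n\ln(1/\epsilon))$ iterations [12], but the known ones store at least order $n^2$ numbers. The linear-memory version of Blanchard, Zhang and Jaillet [1] takes $(\mathcal O(\ln(1/\epsilon)))^n$ iterations. For sharp functions, Polyak's method [14] has a dimension-free logarithmic rate; see Wang [18] for matching lower bounds.

Three earlier dimension-free results are closest to ours. Davis and Jiang [3] obtain a local $\mathcal O(\ln^3(1/\epsilon))$ bound for nonsmooth functions with quadratic growth and an active manifold. Davis, Drusvyatskiy and Jiang [2] obtain a local $\mathcal O(\ln^2(1/\epsilon))$ bound for smooth functions with quartic growth. Both results concern two scales. Both allow nonconvex functions, and [3] does not need the optimal value. Kelner *et al.* [9] allow many scales, but $f$ must be a sum of smooth, strongly convex functions on mutually orthogonal subspaces. For that class they have a better dependence on the condition numbers than ours, and a nearly matching lower bound. We treat any number of scales without smoothness or separability.

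We borrow several ideas. Recursion over scales appears in [9], and cancelling the steep parts of subgradients appears in [3]. Extrapolation along a ravine goes back to Gelfand and Tsetlin [6]. Extrapolation by a certified amount is used for alternating projections by Gearhart and Koshy [5].

### 2.1 The Basic Step

Let $Z\subseteq\mathbb R^n$ be nonempty, closed and convex. A *flag of length $s$* for $Z$ is a chain

$$\mathbb R^n=M_0\supseteq M_1\supseteq\dots\supseteq M_{s-1}\supseteq M_s=Z$$

in which $M_0,\dots,M_{s-1}$ are affine subspaces. Write $d_j(x)=\mathsf{dist}(x,M_j)$. For $j<s$, let $P_j$ be the orthogonal projection onto the linear subspace parallel to $M_j$. Fix $R>0$ and a starting point $x_0\in\Omega:=\{x:d_s(x)\le R\}$.

We say that $f$ is *sharp along a flag* for $Z=\mathsf{Opt}$, with *condition measure* $\kappa\ge1$, if

$$\|P_{j-1}g\|\cdot d_j(x)\le\kappa f(x)\qquad\text{for all }x\in\Omega,\ g\in\partial f(x),\ j=1,\dots,s.\tag{1}$$

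Thus the distance to $M_j$ is weighed only against the slope along $M_{j-1}$.

For the application to games we describe the algorithm in terms of a *step oracle* with parameters $\kappa\ge1$ and $\eta\in(0,R]$. Queried at $x\in\Omega$, such an oracle either *accepts* $x$ or returns a vector $v$ with

- **(S1)** $v^{\mathrm T}(x-z)\ge\|v\|^2$ for all $z\in Z$;
- **(S2)** $\|P_{j-1}v\|\,d_j(x)\le\kappa\|v\|^2$ for $j=1,\dots,s$;
- **(S3)** $\|v\|\ge\eta$.

**Proposition 1** *Assume that (1) holds, that all subgradients on $\Omega$ have norm at most $L$, and that $0<\epsilon\le LR$. Accept $x$ if $f(x)\le\epsilon$, and otherwise return Polyak's step $v=f(x)g/\|g\|^2$ with $g\in\partial f(x)$. This is a step oracle with $\eta=\epsilon/L$.*

PROOF. Multiplying $g^{\mathrm T}(x-z)\ge f(x)$ and (1) by $f(x)/\|g\|^2$ gives (S1) and (S2). Also $\|v\|=f(x)/\|g\|\ge\epsilon/L$. □

### 2.2 Nested Scheme for Convex Minimization

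In a ravine, Polyak's steps zigzag. Their steep components nearly cancel, while their small components along the ravine add up. Our algorithm therefore remembers an anchor $a$ and pushes the iterate away from it whenever the net displacement is short compared with the steps taken. Later steps undo the steep part of each push, so the flat part is amplified geometrically. The result is a long step along the ravine, which serves as the basic step for the next level.

Let $\theta=1/(4s)$. The following subroutine returns a point and a number, called its *weight*.

**nested**$(j,x,T)$

1. If $j=0$, query the oracle at $x$ and return $(x-v,\|v\|^2)$
2. Let $a=y=x$, $\ U=V=X=0$, $\ G_0=\infty$
3. For $k=1,\dots,T$
   - (a) $(y',G)=$ **nested**$(j-1,y,T)$
   - (b) If $G<G_0/2$, *restart*: $V\leftarrow V+U$, $\ a\leftarrow y$, $\ U\leftarrow0$, $\ X\leftarrow0$, $\ G_0\leftarrow G$
   - (c) $U\leftarrow U+G$, $\ X\leftarrow X+\theta G$
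   - (d) With $\alpha=\max\{1,\sqrt X/\|y'-a\|\}$, set $y\leftarrow a+\alpha(y'-a)$ and $U\leftarrow\alpha U$
   - (e) With $\beta=1+\theta U/\|y-a\|^2$, form the *candidate* $\big(a+\beta(y-a),\,V+\beta U\big)$
4. Return the candidate of largest weight

**solve**$(x_0,s,T)$

1. For $i=0,\dots,T-1$, let $x_{i+1}$ be the point returned by **nested**$(s-1,x_i,T)$
2. As soon as the oracle accepts a point, at any level, stop and output it

Only the best candidate so far is kept, so each level stores a constant number of vectors. The algorithm never computes the flag.

**Theorem 2** *Given a step oracle for a flag of length $s$ and*

$$T\ge10^5\,s^3\kappa^2\log_2(2R/\eta),\tag{2}$$

*Algorithm* **solve** *outputs an accepted point after at most $T^s$ queries, all in $\Omega$. In particular, under the assumptions of Proposition 1, with the least such $T$ it finds an $\epsilon$-solution in at most*

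$$\left\lceil10^5\,s^3\kappa^2\log_2(2LR/\epsilon)\right\rceil^s\tag{3}$$

*first-order iterations.*

PROOF. See Section 2.4. □

If $\kappa$, $L$ and $R$ are unknown, we try $T=2,4,8,\dots$, which multiplies (3) by at most $2^{s+1}$. An upper bound on $s$ may be used in place of $s$, since a flag can be padded with copies of $M_0$.

### 2.3 The Condition Measure $\kappa$

If $f$ is $L$-Lipschitz and $f\ge\delta\cdot\mathsf{dist}(\cdot,\mathsf{Opt})$, then (1) holds with $s=1$ and $\kappa=L/\delta$. This is the situation of [7], where the matrix structure further reduces the dependence from $\kappa^2$ to $\kappa$.

For longer flags we use a comparison with a model function. We say that $f$ is *graded* on a set, with *degree* $p$ and *distortion* $\rho$, if on that set

$$\Gamma\le f\le\rho\,\Gamma,\qquad\Gamma(x)=\max_{1\le j\le s}w_j\,d_j(x)^{p_j},$$

for some $w_j>0$ and $1\le p_j\le p$. The ratios between the $w_j$ are unrestricted.

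**Lemma 3** *If $f$ is graded on $\{x:d_s(x)\le2R\}$, then (1) holds with $\kappa=2^p\rho$.*

PROOF. Let $u$ be any vector parallel to $M_{j-1}$ with $\|u\|=d_j(x)$. For $i<j$ we have $d_i(x+u)=d_i(x)$. For $i\ge j$ we have $d_i(x+u)\le d_i(x)+d_j(x)\le2d_i(x)$. Hence

$$f(x+u)\le2^p\rho f(x).\tag{4}$$

Taking $u$ in the direction of $P_{j-1}g$ gives $\|P_{j-1}g\|\,d_j(x)=g^{\mathrm T}u\le f(x+u)$. □

Convexity produces a grading from one-dimensional information. Place a minimizer at the origin. A direction $u\ne0$ has *order* $\nu<\infty$ if $f(\tau u)/|\tau|^\nu$ stays between two positive constants as $\tau\to0$ from both sides. It has order $\infty$ if $f(\tau u)=0$ for all small $|\tau|$. For smooth convex functions of finite type, the structure in the next theorem is due to Schulz [17].

**Theorem 4** *Let $f\ge0$ be convex near $0$, with $f(0)=0$, and assume that every direction has an order. Then the finite orders take finitely many values $p_1<\dots<p_s$, the sets*

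$$E_j=\{0\}\cup\{u:u\text{ has order greater than }p_j\}$$

*are subspaces, and $f$ is graded near $0$ with $M_j=E_j$ and exponents $p_j$.*

PROOF. The inequality $2f(\tau(u+u'))\le f(2\tau u)+f(2\tau u')$ shows that the directions of order greater than a given number form, together with $0$, a subspace. Distinct finite orders give distinct nested subspaces, so there are at most $n$ of them. They are at least $1$ because $f$ is locally Lipschitz.

Put $E_0=\mathbb R^n$, $Y_j=E_{j-1}\cap E_j^\perp$ and $p=p_s$. Every direction in $Y_j$ has order $p_j$. There are constants $0<b\le B$ such that

$$b\|x\|^{p_j}\le f(x)\le B\|x\|^{p_j}\qquad\text{for all small }x\in Y_j.\tag{5}$$

The upper bound follows by expanding $x$ in a basis and using convexity. The same argument shows that $f$ vanishes near $0$ on $E_s$. For unit vectors $u,u'\in Y_j$ we have $f(\tau u')\ge2f(\tau u/2)-f(\tau(u-u'))$. So the lower bound holds uniformly for $u'$ near $u$, and by compactness on the whole unit sphere of $Y_j$.

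Now write a small vector as $x=x_1+\dots+x_s+x_\infty$, with $x_j\in Y_j$ and $x_\infty\in E_s$. Let $\gamma(x)=\max_j\|x_j\|^{p_j}$. Convexity gives $f(x)\le B'\gamma(x)$ with $B'=(s+1)^pB$.

For the lower bound, let $\sigma\in(0,1]$ and $a_j=(\sigma\|x_j\|)^{p_j}$. For each $i$,

$$f(x)\ge f(\sigma x)\ge2f(\sigma x_i/2)-f(\sigma(x_i-x))\ge2^{1-p}b\,a_i-B'\max_{j\ne i}a_j.$$

Let $\Theta=2^pB'/b$. For $i<j$ with $x_i,x_j\neq0$, the values of $\ln\sigma$ for which $1/\Theta<a_i/a_j<\Theta$ lie in an open interval of length $2\ln\Theta/(p_j-p_i)$. We can therefore avoid all these intervals with some

$$\sigma\ge\sigma_0:=\exp\Big(-\sum_{i<j}\frac{2\ln\Theta}{p_j-p_i}\Big).$$

Choosing $i$ to maximize $a_i$ then gives $f(x)\ge2^{-p}b\,a_i\ge2^{-p}b\,\sigma_0^p\,\gamma(x)$.

Finally, $\mathsf{dist}(x,E_j)^2=\sum_{i\le j}\|x_i\|^2$. Hence $\gamma(x)\le\max_j\mathsf{dist}(x,E_j)^{p_j}\le s^{p/2}\gamma(x)$ for $\|x\|\le1$. □

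The local distortion obtained here depends only on the orders and on the ratio $B/b$ in (5).

**Corollary 5** *Assume that $f$ has a unique minimizer, at which every direction has an order, and let $s$ be the number of distinct orders. From any starting point,* **solve** *with doubling of $T$ finds an $\epsilon$-solution in $\mathcal O(\ln^s(1/\epsilon))$ first-order iterations. The constant depends on $f$ and the starting point. In particular, for $f$ with a unique minimizer:*

*(i) The assumption holds if $f$ is real-analytic near the minimizer. For a polynomial of degree $2k$ we have $s\le k$.*

*(ii) It holds with $s\le2$ if $f$ grows at least quadratically near the minimizer, is $C^2$ on a $C^2$ manifold through it, and has a positive directional derivative there in every non-tangent direction.*

PROOF. Theorem 4 applies with $E_s=\{0\}$. Both $f$ and $\Gamma$ are continuous and positive away from $0$, so $f$ is graded on every ball. Now use Lemma 3 and Theorem 2.

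In case (i), $\tau\mapsto f(\tau u)$ has a leading term of even degree. In case (ii), non-tangent directions have order $1$. If $u$ is tangent, then $\tau u$ is within $\mathcal O(\tau^2)$ of a point of the manifold, where $f=\mathcal O(\tau^2)$. So $u$ has order $2$. □

### 2.4 Proof of Theorem 2

Let $e_i(x)$ be the distance to $M_i$ from the projection of $x$ onto $M_{i-1}$. Then

$$d_i^2=d_{i-1}^2+e_i^2,\qquad|e_i(x)-e_i(y)|\le\|P_{i-1}(x-y)\|.\tag{6}$$

Let $\psi(e,h)=\int_0^h\max\{e-t,0\}\,dt$. We call $x\to y$ a *move with weight $W$ and gain $D$* if

$$\|y-z\|^2\le\|x-z\|^2-D\qquad\text{for all }z\in Z,\tag{7}$$

$$\psi\big(e_i(x),\|P_{i-1}(y-x)\|\big)\le\kappa W\qquad\text{for }i=1,\dots,s.\tag{8}$$

The gain certifies progress. The weight limits how far the move can travel along each subspace.

**Lemma 6**

*(a) An oracle step $x\to x-v$ has weight and gain $\|v\|^2$.*

*(b) When moves are concatenated, their weights add and their gains add.*

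*(c) If $x\to y$ has weight $W$ and gain $D$, and $\alpha\ge1$, then $x\to x+\alpha(y-x)$ has weight $\alpha W$ and gain $\alpha D-\alpha(\alpha-1)\|y-x\|^2$.*

*(d) If $x\to y$ has weight $W$ and $\kappa W<e_i(x)^2/2$, then $\|P_{i-1}(y-x)\|\le2\kappa W/e_i(x)$.*

PROOF. (a) Expanding the square and using (S1) gives (7). Inequality (8) follows from (S2), since $\psi(e,h)\le eh$ and $e_i\le d_i$.

(b) The gains clearly add. The function $\psi$ is nondecreasing in both arguments, and $\psi(e,h_1+h_2)=\psi(e,h_1)+\psi(e-h_1,h_2)$. Together with (6), this gives (8).

(c) The function $\psi(e,\cdot)$ is concave and vanishes at $0$, so $\psi(e,\alpha h)\le\alpha\psi(e,h)$. The gain follows from

$$\|x+\alpha(y-x)-z\|^2=(1-\alpha)\|x-z\|^2+\alpha\|y-z\|^2+\alpha(\alpha-1)\|y-x\|^2.$$

(d) Use $\psi(e,h)\ge e\min\{h,e\}/2$. □

Put $c_j=1-2j\theta$, so that $c_j>1/2$ for $j<s$. Put $K=64\kappa^2/\theta=256s\kappa^2$.

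**Lemma 7** *Assume (2), $x\in\Omega$ and $0\le j<s$. Then* **nested**$(j,x,T)$ *queries only points of $\Omega$. If it returns $(x^+,W)$, then $x\to x^+$ is a move with weight $W$ and gain $c_jW$, and*

$$W\ge\max\left\{\eta^2,\ \frac{d_{j+1}(x)^2}{(j+1)K}\right\}.\tag{9}$$

PROOF. For $j=0$ use Lemma 6(a), (S3), and the first inequality in (S2), which reads $d_1(x)\le\kappa\|v\|$. Let $j\ge1$ and assume the lemma for $j-1$.

*The output is a move.* Let $c=c_{j-1}-\theta$. We claim that between passes of the loop:

- $x\to a$ has weight $V$ and gain $cV$;
- $a\to y$ has weight $U$ and gain $cU+X$.

This holds initially, and a restart preserves it by Lemma 6(b). After Step (c), the move $a\to y'$ has weight $U$ and gain $cU+X>0$. In particular $y'\ne a$.

If $\alpha>1$, then $\alpha\|y'-a\|^2\le X$. By Lemma 6(c) the stretched move has gain at least $\alpha(cU+X)-(\alpha-1)X=c\alpha U+X$. So Step (d) restores the claim. All these gains are nonnegative, so every inner call starts in $\Omega$.

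In Step (e) we have $(\beta-1)\|y-a\|^2=\theta U$. The move from $a$ to the candidate therefore has weight $\beta U$ and gain at least $(c-\theta)\beta U=c_j\beta U$. Concatenating it with $x\to a$ shows that every candidate is a move of the stated kind.

*The weight is large.* By induction, the first candidate has weight at least $\max\{\eta^2,d_j(x)^2/(jK)\}$. Let $e=e_{j+1}(x)\le R$. By (6), it suffices to find a candidate of weight at least $e^2/K$. Suppose there is none.

Consider the end of any pass, and let $r=\|y-a\|$. Both $\kappa V$ and $\kappa U$ are less than $e^2/256$. Lemma 6(d), applied to $x\to a$, and (6) give $e_{j+1}(a)\ge e/2$. Applied to $a\to y$, the same lemma then gives $\|P_j(y-a)\|\le4\kappa U/e$.

On the other hand, $\theta U^2/r^2\le\beta U<e^2/K$, that is, $U<re/(8\kappa)$. Hence $\|P_j(y-a)\|\le r/2$, and so

$$r/2\le\|(I-P_j)(y-a)\|\le d_j(y)+d_j(a).$$

The inner call from $a$ returned the weight $G_0$. Let $G$ be the weight returned by the next inner call, which starts from $y$. By induction, $d_j(a)^2\le sKG_0$ and $d_j(y)^2\le sKG$. Step (d) ensures $X\le r^2$. Therefore

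$$X\le8sK(G+G_0).\tag{10}$$

Group the passes into *epochs*, each beginning with a restart, and let $N=24sK/\theta=24576\,s^3\kappa^2$. After $k$ passes of an epoch we have $X\ge k\theta G_0/2$. There are two cases.

- If the next pass restarts, then $G<G_0/2$, and (10) gives $k\le N$.
- Otherwise $G_0\le2G$, and (10) gives $\theta G\ge X/N$. That pass multiplies $X$ by at least $1+1/N$.

At the end of every pass, $\eta^2\le G_0\le X/\theta\le U\le R^2$. Let $\ell=2\log_2(R/\eta)$. Since $G_0$ at least halves from one epoch to the next, at most $\ell$ epochs precede the last one. Each of them has at most $N$ passes. Since $(1+1/N)^N\ge2$, the last epoch has at most $1+N\ell$ passes. Thus $T\le1+2N\ell$, which contradicts (2). □

We can now prove the theorem. By Lemma 7, each completed iteration of **solve** gives

$$d_s(x_{i+1})^2\le\Big(1-\frac1{2sK}\Big)d_s(x_i)^2.$$

If the first $T-1$ iterations are completed, (2) yields $d_s(x_{T-1})<\eta$. By (S1) and (S3), every rejected point satisfies $d_s(x)\ge\|v\|\ge\eta$. So $x_{T-1}$ is accepted. Each iteration makes at most $T^{s-1}$ queries. □

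### 2.5 A Matching Lower Bound

Nesting multiplies the costs of the levels. The next theorem shows that no deterministic algorithm can avoid this.

**Theorem 8** *Let $s\ge1$ and $\kappa\ge75$. Let $\epsilon$ be sufficiently small in terms of $s$ and $\kappa$, and let $n$ be sufficiently large in terms of all three. For every deterministic algorithm there is a $1$-Lipschitz convex function $f$ on $\mathbb R^n$, with a choice of subgradients, such that:*

- *the minimum value of $f$ is $0$, attained at a single point of the unit ball;*
- *(1) holds at every point, for a flag of length $s$;*
- *none of the first $\big(10^{-5}\kappa^2\ln(1/\epsilon)/s\big)^s$ queries is an $\epsilon$-solution.*

PROOF. Let $m=\lfloor(\kappa/75)^2\rfloor$, $B=\lfloor\ln(1/\epsilon)/(3s)\rfloor\ge2$, $N=mB$ and $\tau=N^{-s}$.

*The function.* Take the ordered tree of depth $s$ in which every internal node has $N$ children, and list its nodes in preorder. Each non-root node $\nu$ is assigned a vector $u_\nu$ from an orthonormal family to be chosen later. Let $x_\nu=u_\nu^{\mathrm T}x$ and $x_{\rm root}=1$. Let $x_\perp$ be the component of $x$ orthogonal to all the $u_\nu$.

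Split the children of each node into $B$ consecutive *blocks* of size $m$. If $\nu$ is the $i$-th child in the $b$-th block of its parent $\pi$, put

$$k_\nu=\frac{4^{-b}}{\sqrt m}\Big(1-\frac i{2m}\Big),\qquad r_\nu(x)=x_\nu-k_\nu x_\pi.$$

The smallest coefficient is $k_*=4^{-B}/(2\sqrt m)$, attained at last children. The squared coefficients of the children of a node sum to at most $1/15$. Hence the unique point $z$ with $r(z)=0$ and $z_\perp=0$ lies in the unit ball. Moreover, on the span of the $u_\nu$, the linear part of $r$ has singular values in $[1/2,3/2]$.

For a depth $\ell$, now number all the blocks of that depth $b=1,2,\dots$ in preorder. Define

$$a_b=\max_{\nu\in b}|r_\nu|,\qquad A_b=\Big(\sum_{b'<b}a_{b'}^2\Big)^{1/2},\qquad h_\ell(x)=\max_b\,(2-\tau b)(A_b+4a_b).$$

Then $h_\ell$ is a norm of the vector $r^\ell$ of residuals of depth $\ell$, and $\|r^\ell\|/\sqrt m\le h_\ell\le10\|r^\ell\|$. Let $\Lambda=24m/(\tau k_*)$ and $w_\ell=\Lambda^{\ell-s}$, and put

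$$h(x)=\max\big\{\|x_\perp\|,\ w_1h_1(x),\dots,w_sh_s(x)\big\},\qquad f=h/15.$$

This $f$ is convex and $1$-Lipschitz, and it vanishes only at $z$.

*The condition measure.* For $j\ge1$, let $M_j$ be the set where $x_\perp=0$ and $r^\ell=0$ for all $\ell>s-j$. Then

$$d_j(x)\le\|x_\perp\|+2\sum_{\ell>s-j}\|r^\ell\|\le5\sqrt m\,h(x)/w_{s-j+1}.$$

In directions parallel to $M_{j-1}$, the function $h$ is $15w_{s-j+1}$-Lipschitz. So (1) holds with constant $75\sqrt m\le\kappa$.

*One query makes little progress.* Suppose that $x_\mu=0$ for all nodes $\mu$ after some node $q$, and that $h(x)=w_\ell h_\ell(x)>0$. Let $b$ attain the maximum in $h_\ell$, and let $\nu\in b$ attain $a_b$. Then $h$ has a subgradient at $x$ that involves only the $u_\mu$ with $\mu\le\nu$.

If $b>1$, compare block $b$ with block $b-1$ and use $A_b\le A_{b-1}+a_{b-1}$. With $\omega=2-\tau b\in[1,2]$, this gives $\omega(A_b+4a_b)\ge(\omega+\tau)(A_b+3a_{b-1})$. Consequently

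$$a_{b-1}\le\tfrac43a_b,\qquad h_\ell(x)\le24a_b/\tau.\tag{11}$$

The second inequality also holds for $b=1$.

Call a node *regular* if neither it nor any of its ancestors is a last child. We claim that no regular node lies strictly between $q$ and $\nu$.

Assume $\nu>q$, and let $\pi$ be its parent. Then $a_b=k_\nu|x_\pi|>0$, so $\pi\le q$. If $\nu$ is a first child, it directly follows $\pi$ and the claim holds. Otherwise let $\mu$ be its previous sibling. There are two cases.

- If $\mu$ is in block $b$, then $k_\mu\ge(1+\frac1{2m})k_\nu$ and $|r_\mu|\le a_b$.
- If $\mu$ is in block $b-1$, then $k_\mu\ge2k_\nu$ and $|r_\mu|\le\frac43a_b$.

In both cases $|x_\mu|\ge k_\mu|x_\pi|-|r_\mu|\ge a_b/(2m)$, so $\mu\le q$. If $\mu$ is a leaf, then $\nu$ directly follows it and the claim holds. Otherwise let $\mu'$ be the last child of $\mu$. If $\mu'>q$, then $|r_{\mu'}|=k_*|x_\mu|$, and (11) gives

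$$h(x)\ge4w_{\ell+1}k_*|x_\mu|\ge\frac{2\Lambda k_*}m\,w_\ell a_b\ge\frac{\Lambda k_*\tau}{12m}\,h(x)=2h(x),$$

which is impossible. So $\mu'\le q$, and every node strictly between $q$ and $\nu$ descends from the last child $\mu'$. This proves the claim.

*The adversary.* We use a resisting oracle as in [12]. It keeps a pointer $q$, initially the root, and has fixed the $u_\mu$ with $\mu\le q$. Each remaining vector will be orthogonal to all queries made up to the time it is fixed. The coordinates of the current query $x$, and $x_\perp$, are therefore already determined.

If $h(x)=\|x_\perp\|$, the oracle answers with a subgradient of that term and does not move the pointer. Otherwise it finds $\nu$ as above, advances the pointer to $\nu$ if $\nu>q$, fixes the vectors passed over, and answers. Dimension $n\ge3N^s$ is enough.

Each query moves the pointer over at most one regular node. There are $(N-1)^s$ regular leaves, and all of them precede the last child of the root. Hence each of the first $(N-1)^s$ queries has coordinate $0$ at that child, and so

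$$f(x)\ge4w_1k_*/15>\Lambda^{-s}.$$

Now $\Lambda^s=4^{Bs}(48m^{3/2}N^s)^s$. The first factor is at most $\epsilon^{-1/2}$ and the second is polylogarithmic in $1/\epsilon$. So $\Lambda^{-s}\ge\epsilon$ for small $\epsilon$. Finally, $m\ge\kappa^2/(2\cdot75^2)$, $B\ge\ln(1/\epsilon)/(4s)$ and $N-1\ge N/2$ give the stated count. □

## 3 Nested Scheme for Convex-Concave Games

We now turn to the problem

$$\min_x\max_y\ \Phi(x,y),$$

where $\Phi$ is convex in $x$ and concave in $y$. For strategy pairs $z=(x,y)$ and $w=(x',y')$, let

$$\Psi(z,w)=\Phi(x,y')-\Phi(x',y).$$

This function is convex in $z$, concave in $w$, and satisfies $\Psi(z,w)=-\Psi(w,z)$. A first-order iteration now evaluates $\Psi$ and its partial subgradients at one pair $(z,w)$.

We first treat the problem without constraints, and add them in Section 3.2. Place a saddle point at the origin, and scale so that the starting point satisfies $\|z_0\|\le1$. The algorithm does not know where the origin is. Define

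$$F(z)=\max_{\|w\|\le1}\Psi(z,w),\qquad H(z)=\Psi(z,0).$$

Here $F$ is the duality gap over the unit ball, and $H$ is the players' total loss against equilibrium opponents. Both are convex, $0\le H\le F$, and $F(0)=0$.

We cannot evaluate $F$ directly. An approximate best response is enough to produce a step, however, and **solve** itself can compute one.

**Theorem 9** *Assume that $\Psi$ is defined, and $L$-Lipschitz in each argument, on a neighborhood of the ball of radius $5$. Assume that $F$ and $H$ are graded on that ball with degree $p$ and distortion $\rho$, where $F$ uses $s$ linear subspaces ending in $\{0\}$, and $H$ uses $s'\ge0$ linear subspaces ($s'=0$ means $H=0$). Let $0<\epsilon\le L$, $\kappa=66\cdot9^p\rho^2$ and*

$$T\ge10^5\max\{s,s'+1\}^3\,\kappa^2\log_2(8L/\epsilon).$$

*Then* **solve**$(z_0,s,T)$, *with the oracle* **respond** *described below, outputs a point $z$ with $F(z)\le\epsilon$. It takes at most $2T^{s+s'+2}$ first-order iterations and stores $\mathcal O(s+s')$ vectors.*

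### 3.1 The Subroutine *respond*

**respond**$(z)$

1. For $t=\epsilon,2\epsilon,\dots,2^{T-1}\epsilon$, let $h(w)=\Psi(w,z)+t$ and run **solve**$(z,s'+1,T)$ with the following oracle:
   - accept $w$ if $h(w)\le t/2$; otherwise return $h(w)g/\|g\|^2$ with $g\in\partial h(w)$
   - abandon the run if it would divide by zero or query a point with $\|w-z\|>4$
2. Among all points queried, let $w$ maximize $\Psi(z,w)$
3. Accept $z$ if $\Psi(z,w)<\epsilon/2$; otherwise return $\Psi(z,w)g/\|g\|^2$, where $g$ is a subgradient of $\Psi(\cdot,w)$ at $z$

The reason this works is that every best-response problem has the shape of $H$, up to an additive error comparable to the duality gap. Since $\Psi(z,\cdot)$ is concave and $\Psi(z,0)\ge0$, we have

$$\Psi(z,w)\le\max\{1,\|w\|\}\,F(z).\tag{12}$$

Apply the concavity of $\Psi(w,\cdot)$ to the points $0,z,2z$ and to the points $-z,0,z$. With $\lambda=\max\{1,\|w\|\}$, antisymmetry and (12) give

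$$\tfrac12H(w)-\tfrac\lambda2F(2z)\ \le\ \Psi(w,z)\ \le\ 2H(w)+\lambda F(-z).\tag{13}$$

**Lemma 10** *Under the assumptions of Theorem 9, if $\|z\|\le1$ and $\epsilon\le t\le F(z)\le2t$, then the run for $t$ in Step 1 finds a point $w$ with $\Psi(z,w)\ge t/2$.*

PROOF. Let $\hat w$ attain the maximum in $F(z)$, and let $E_1\supseteq\dots\supseteq E_{s'}$ be the subspaces for $H$. Put $E_0$ equal to the whole space and $E_{s'+1}=\{0\}$. We show that the inner oracle is a step oracle for the flag $M_j=\hat w+E_j$, with $R=2$.

Since $h(\hat w)\le0$, (S1) holds. A rejected point has $h(w)>t/2$, so (S3) holds with $\eta=\epsilon/(2L)$.

For (S2), let $w$ be a rejected point with $\|w-\hat w\|\le2$, and put $C=3^p\rho$. Since $F$ is graded, $F(2z)$ and $F(-z)$ are at most $2Ct\le4Ch(w)$. The left inequality in (13) then gives

$$\max\{H(w),H(\hat w)\}\le22\,C\,h(w).$$

Let $u\in E_{j-1}$ have length $\mathsf{dist}(w-\hat w,E_j)$. Then $\|w+u\|\le5$. For $i<j$ we have $\mathsf{dist}(w+u,E_i)=\mathsf{dist}(w,E_i)$, and for $i\ge j$ we have

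$$\mathsf{dist}(w+u,E_i)\le2\,\mathsf{dist}(w,E_i)+\mathsf{dist}(\hat w,E_i).$$

Since $H$ is graded, it follows that $H(w+u)\le22C^2h(w)$. The right inequality in (13) now gives

$$g^{\mathrm T}u\le h(w+u)\le44C^2h(w)+20Ch(w)+t\le66C^2h(w).$$

Taking $u$ in the direction of $P_{j-1}g$ proves (S2).

By Theorem 2, the run accepts a point. All its queries are within distance $2$ of $\hat w$, and hence within distance $4$ of $z$, so it is not abandoned. □

PROOF OF THEOREM 9. Let $\|z\|\le1$, so that $F(z)\le L$. If $F(z)>\epsilon$, then one of the values of $t$ satisfies $t\le F(z)\le2t$. Lemma 10 then gives $\Psi(z,w)\ge\max\{\epsilon/2,F(z)/4\}$ for the point $w$ of Step 2. So every accepted $z$ has $F(z)\le\epsilon$.

Every rejected $z$ has $\Psi(z,w)\ge\max\{\epsilon/2,F(z)/4\}$, whether or not $F(z)>\epsilon$. Also $\|w\|\le5$. We check that **respond** is a step oracle for the flag of $F$, with $R=1$. Property (S1) follows from $\Psi(0,w)=-H(w)\le0$, and (S3) holds with $\eta=\epsilon/(2L)$. For $u$ as in the proof of Lemma 3, inequalities (12) and (4) give

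$$g^{\mathrm T}u\le\Psi(z+u,w)\le5F(z+u)\le20\cdot2^p\rho\,\Psi(z,w),$$

which proves (S2). By Theorem 2, at most $T^s$ calls to **respond** are made. Each takes at most $T^{s'+2}+1$ iterations. □

### 3.2 Games with Analytic Payoffs

Let $Q_1$ and $Q_2$ be polytopes, such as simplices or the treeplexes of a sequential game. Let $Q=Q_1\times Q_2$, and work in its affine hull. A point $z\in Q$ is an *$\epsilon$-equilibrium* if $\mathsf{gap}(z):=\max_{w\in Q}\Psi(z,w)\le\epsilon$.

At an equilibrium $z^*$, let $g^*=(\nabla_x\Phi,-\nabla_y\Phi)$. Then $g^{*\mathrm T}u\ge0$ for every feasible direction $u$. The equilibrium is *strictly complementary* if equality holds only when $-u$ is also feasible. This is automatic when $z^*$ lies in the relative interior of $Q$.

**Theorem 11** *Assume that $\Phi$ is convex-concave and real-analytic on a neighborhood of $Q$, and that the equilibrium is unique and strictly complementary. Then a first-order algorithm, with parameters that depend on the game, computes an $\epsilon$-equilibrium in $\mathcal O(\ln^{s+s'+2}(1/\epsilon))$ iterations and stores $\mathcal O(s+s')$ vectors. Here $s$ and $s'$ are the numbers of distinct finite orders of $F$ and $H$ for the penalized payoff (14). Each iteration uses a constant number of values and gradients of $\Phi$ and projections onto $Q_1$ and $Q_2$.*

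For treeplexes, these projections are computed by the subroutine in [7, Section 3.1].

PROOF. Let $z^*=0$, and let $L_0$ be a Lipschitz constant for $\Psi$ near $Q$. For some $\mu>L_0$, put

$$\tilde\Phi(x,y)=\Phi(x,y)+\mu\,\mathsf{dist}(x,Q_1)-\mu\,\mathsf{dist}(y,Q_2).\tag{14}$$

Let $\tilde\Psi$, $F$ and $H$ be the functions associated with $\tilde\Phi$.

*The function $H$ is graded.* Let $\mathcal T$ be the cone of feasible directions at $0$, and let $\bar u$ be the projection of $u$ onto $\mathcal T$. The directional derivative of $H$ at $0$ along $u$ is at least

$$g^{*\mathrm T}\bar u+(\mu-L_0)\|u-\bar u\|\ge0.$$

Hence $H\ge0$, and $0$ is a saddle point of $\tilde\Phi$.

By strict complementarity, this derivative is positive unless both $u$ and $-u$ lie in $\mathcal T$. So every direction outside $\mathcal T\cap(-\mathcal T)$ has order $1$. Along the remaining directions $H$ is analytic near $0$, so they also have orders, possibly infinite. By Theorem 4, $H$ is graded near $0$ with some distortion $\rho$. Rescale so that this neighborhood contains the ball of radius $6$, and define $F$ at that scale.

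*The function $F$ controls the gap.* Let $\bar z$ be the projection of $z$ onto $Q$, and let $\sigma=1/\max\{1,\operatorname{diam}Q\}$. Test $F$ with the points $\sigma w$, $w\in Q$. Concavity and $\Psi(\bar z,0)\ge0$ give

$$F(z)\ge\sigma\,\mathsf{gap}(\bar z)+(\mu-L_0)\|z-\bar z\|.\tag{15}$$

In particular, $F$ vanishes only at $0$.

*The function $F$ is graded.* We use two standard facts about globally subanalytic functions [4]. First, the class contains semialgebraic functions and restrictions of analytic functions to closed balls, and it is closed under sums and partial maximization. Second, such a function of $\tau$ that is positive for small $\tau>0$ is asymptotic to $c\tau^\nu$ as $\tau\downarrow0$, for some $c>0$ and rational $\nu$. Thus $F$ has a definite order along every ray.

It remains to show that opposite rays have the same order. Let $\|z\|,\|w\|\le1$. The convexity of $\tilde\Psi(\cdot,-z)$, followed by (13), gives

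$$\tilde\Psi(-z,w)\le2H(-z)+\tilde\Psi(-w,-z)\le2H(-z)+2H(-w)+F(z).$$

Since $H(-w)\le\rho H(w)$ and $H(-z)\le\rho F(z)$, the right side is at most $(2\rho+1)F(z)+2\rho H(w)$. With $c=1/(2\rho+1)$, convexity then yields

$$\tilde\Psi(-cz,w)\le c\,\tilde\Psi(-z,w)-(1-c)H(w)\le F(z).$$

Hence $F(-cz)\le F(z)$, and opposite rays have the same order. By Theorem 4 and compactness, $F$ is graded on the ball of radius $5$.

*The algorithm.* The averaged iterates of the extragradient method have gap tending to zero [10], so they converge to the unique equilibrium. A number of iterations that does not depend on $\epsilon$ therefore gives a point with $\|z_0\|\le1$. Apply Theorem 9 with accuracy $\sigma\epsilon$, and project the output onto $Q$. By (15), the result is an $\epsilon$-equilibrium. □

### 3.3 Example

Consider the unconstrained game with payoff

$$\Phi(x,y)=x^{\mathrm T}Ay+\|x\|^4-\|y\|^4,$$

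where $A$ is a nonzero singular square matrix with $\|A\|\le1/5$. On the ball of radius $5$,

$$H=\|x\|^4+\|y\|^4,\qquad F=H+3\big(\|A^{\mathrm T}x\|/4\big)^{4/3}+3\big(\|Ay\|/4\big)^{4/3}.$$

The duality gap has no sharp minimum. It does not even grow quadratically.

However, $F$ is graded with $M_1=\ker A^{\mathrm T}\times\ker A$, $M_2=\{0\}$, and exponents $4/3$ and $4$. The function $H$ is graded with $s'=1$. Theorem 9 gives $\mathcal O(\ln^5(1/\epsilon))$ iterations from any starting point in the unit ball. The constant depends only on the ratio of the largest to the smallest nonzero singular value of $A$, and not on the size of the game.

## 4 Conclusions

We showed that the exponential speedup found in [7] does not depend on a sharp minimum. For convex functions that are sharp along a flag and have a known optimal value, each scale of growth costs one more loop and a factor of order $\kappa^2\ln(1/\epsilon)$, up to factors depending on $s$. For deterministic algorithms in high dimension this cost is unavoidable. Used once for the duality gap and once for best responses, the scheme also gives polylogarithmic convergence in analytic games with a unique, strictly complementary equilibrium.

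Our results are theoretical. We have not optimized the constants or run experiments, and we do not claim that the exponent in Theorem 9 is optimal. The main case left open is that of functions whose orders differ on the two sides of a line, as can happen when strict complementarity fails. It would also be useful to know whether smoothing can lower the dependence on $\kappa$ at every level, as it does in [7] for $s=1$.
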